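# The Price of Drift in Online Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-stationary online structured prediction, the cumulative target loss can be bounded by $F_T+O(1+P_T)$, where $F_T$ is the surrogate loss of a comparator sequence and $P_T$ is its path length. The hidden coefficient of $P_T$ grows with the diameter of the estimator domain, so drift becomes arbitrarily expensive as margins shrink. We remove the domain and determine the best coefficient. For every bounded input set and every norm, it equals a geometric constant $\mathsf V$, up to factors that depend only on the losses. This constant is the smallest directional variation of a probability density on the dual unit ball. In particular, Euclidean inputs and $\ell_1$ path length admit a bound that is free of the diameter, the input dimension, and the horizon. The same constant determines two further minimax rates for path budget $P$, with no logarithmic factors: $\sqrt{\mathsf VPT}$ when there is no surrogate gap, and $(\mathsf VP)^{2/3}T^{1/3}$ for least-squares and logistic regression. The upper bounds use a randomly perturbed work function. The lower bounds follow from a new theorem on interpolation by short paths.

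## 1 Introduction

Structured prediction covers supervised tasks whose outputs are discrete objects, such as classes, label sets, and rankings. In its online form, a learner receives an input $x_t$, predicts $\hat y_t$, and then sees the label $y_t$ and pays a target loss $\ell(\hat y_t,y_t)$. Since this loss is hard to optimize, one usually learns a linear estimator under a convex surrogate loss $L$ and decodes its scores into predictions.

Van der Hoeven (2020) and Sakaue et al. (2024) showed that the gap between the two losses can pay for learning. The learner's target loss then exceeds the surrogate loss of any fixed estimator by an amount independent of the horizon $T$. Sakaue, Bao, and Cao (2025) extended this to moving comparators $U_1,\dots,U_T$. On a domain of diameter $D$, they proved that online gradient descent (OGD) achieves

$$
\sum_{t=1}^T\mathbb E\,\ell(\hat y_t,y_t)\le F_T+O(D^2+DP_T),\qquad F_T=\sum_{t=1}^TL(U_tx_t,y_t), \tag{1}
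$$

where $P_T$ is the Frobenius path length. They also showed that linear growth in $F_T$ and $P_T$ is necessary.

Their lower bound has constant diameter and dimension, so it leaves the coefficient of $P_T$ undetermined. This coefficient, which we call the *price of drift*, controls the long-run error. Suppose, for example, that a $k$-sparse classifier with margin $\gamma$ changes sign $S$ times. Then $D$ is of order $1/\gamma$, and (1) allows about $S/\gamma^2$ mistakes. Without a bound on the comparators, (1) gives nothing. What is the true price of drift, and which property of the inputs and the norm determines it?

### 1.1 Our Contribution

Let $\mathcal X\subset\mathbb R^m$ be the input set, and let $\mathcal K$ be the dual unit ball of the norm that measures drift. The answer is

$$
\mathsf V=\inf_{\mu}\ \sup_{x\in\mathcal X}\int|\partial_x\mu|,
$$

where $\mu$ ranges over smooth probability densities supported in $\mathcal K$. We prove the following rates against unconstrained comparators whose path length, measured from the origin, is at most $P$.

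| Learner's loss | Minimax excess over $F_T$ | Upper bound | Lower bound |
|---|---|---|---|
| Target loss, surrogate gap $\beta>0$ | $\mathsf VP/\beta$ | Theorem 3.2 | Theorem 5.4 (i), (ii) |
| Target loss, no gap | $\sqrt{\mathsf VPT}$ | Theorem 3.2 | Theorem 5.4 (iii) |
| Squared or logarithmic loss | $(\mathsf VP)^{2/3}T^{1/3}$ | Theorem 4.1 | Theorem 5.4 (iv) |

The lower bounds hold for each input set and each norm, once $P$ and $T$ are large enough. The omitted factors do not depend on $m$, $\mathcal X$, the norm, $P$, or $T$. In the first row, the dependence on $\mathsf V$ is tight for every nondegenerate structured prediction problem. The dependence on $\beta$ and the other two rows are shown to be tight for binary labels.

For inputs in the Euclidean unit ball, $\mathsf V=\Theta(\sqrt m)$ for the $\ell_2$-norm and $\mathsf V=\Theta(1)$ for the $\ell_1$-norm. Hence one algorithm guarantees, for all comparator sequences,

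$$
\sum_{t=1}^T\mathbb E\,\ell(\hat y_t,y_t)\le F_T+O\Big(1+\|U_1\|_1+\sum_{t=2}^T\|U_t-U_{t-1}\|_1\Big), \tag{2}
$$

with no dependence on $D$, $m$, or $T$. In the example above, this gives $O(S\sqrt k/\gamma)$ mistakes.

Our contributions are as follows:

- We give a diameter-free, horizon-free algorithm that solves $O(\log t)$ convex programs in round $t$. It covers the smooth hinge, Fenchel–Young, and convolutional Fenchel–Young settings of Sakaue, Bao, and Cao (2025) (Section 3).
- We use the same perturbation to bound the ordinary dynamic regret of least-squares and logistic regression (Section 4).
- We prove matching lower bounds in every geometry. Since no logarithm is lost, we also characterize when the price of drift is finite in infinite dimension (Section 5).

### 1.2 Related Work

**Tracking linear predictors.** Classical shifting bounds multiply the path length by the size of the comparators (Herbster and Warmuth, 2001; Cavallanti et al., 2007). Parameter-free methods need no prior bound on this size, but their guarantees still depend on it (Jacobsen and Cutkosky, 2022).

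**Chasing convex functions.** The closest algorithm is the functional Steiner point of Sellke (2020), and Proposition 2.4 is his service-cost argument. Combined with a multiplicative surrogate gap, his theorem already gives a diameter-free Frobenius coefficient of $O(\min\{m,\sqrt{m\log T}\})$ for a fixed score dimension. Chasing has competitive ratio $\Omega(m)$ in every norm (Christianson, 2026), so a better general chasing algorithm cannot give our horizon-free coefficients.

**Curved losses.** Baby and Wang (2021) obtained the rate $P^{2/3}T^{1/3}$ for exp-concave losses, with logarithmic and polynomial dimension factors. Zhang et al. (2025) improved the dimension dependence, and Li et al. (2026) study its optimal form for Euclidean path length. These works treat wider classes of losses. For our two losses, we obtain the rate in every geometry with no bound on the comparators.

**Perturbation and directional variation.** Linear perturbations come from Kalai and Vempala (2005). The density formula in Lemma 3.1 is familiar from private and lazy optimization (Chaudhuri et al., 2011; Sherman and Koren, 2021). Directional variation and Fisher information of densities on a convex body are used in discrepancy theory by Smirnov and Vershynin (2026) and Guo et al. (2026). A related quantity bounds random partitions of normed spaces (Naor, 2021). The cosine-squared density used below appears in both discrepancy papers and in Kindler et al. (2008).

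## 2 Preliminaries

Matrices carry the trace inner product, and $d_{\mathrm{TV}}$ denotes total variation distance. All maps are Borel measurable.

### 2.1 Problem Setting

**Protocol.** The label set $\mathcal Y$ and prediction set $\hat{\mathcal Y}$ are finite. The input set $\mathcal X\subset\mathbb R^m$ is bounded and contains a nonzero vector. The environment may choose $(x_t,y_t)$ using all earlier rounds. An estimator $W\in\mathbb R^{d\times m}$ has surrogate loss $L_t(W)=L(Wx_t,y_t)$, where $L(\cdot,y)\colon\mathbb R^d\to\mathbb R_{\ge0}$ is convex. We write $\mathbb E_t$ for expectation over the learner's randomness in round $t$.

**Path length.** Fix a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$ and dual unit ball $\mathcal K$. For a matrix, $\|U\|$ is the sum of the norms of its rows. For arbitrary $U_1,\dots,U_T\in\mathbb R^{d\times m}$, set

$$
F_T=\sum_{t=1}^TL_t(U_t),\qquad P_T=\sum_{t=1}^T\|U_t-U_{t-1}\|,\qquad U_0=0 .
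$$

**Assumptions.** Section 3 uses the following conditions.

**Assumption 2.1.**

1. The target loss takes values in $[0,1]$, and $L(\cdot,y)$ is $G$-Lipschitz in the $\ell_2$-norm.
2. There are a decoding distribution $\pi(\theta)$ on $\hat{\mathcal Y}$, a label guess $\sigma(\theta)\in\mathcal Y$, and a gap $\beta\in[0,1]$ such that, for all $\theta$ and $y$,
$$
\mathbb E_{\hat y\sim\pi(\theta)}\ell(\hat y,y)+\beta\,\mathbf 1\{\sigma(\theta)\ne y\}\le L(\theta,y).
$$

Appendix A verifies these conditions, with $\beta>0$, for the surrogate losses listed in Section 1.1.

### 2.2 Directional Variation

**Definition 2.2.** For a probability density $\mu$ on $\mathbb R^m$, let

$$
V_x(\mu)=\sup_{s>0}\frac1s\int|\mu(z+sx)-\mu(z)|\,dz .
$$

Define $\mathsf V=\inf_\mu\sup_{x\in\mathcal X}V_x(\mu)$, where $\mu$ ranges over densities that vanish outside $\mathcal K$.

For $C^1$ densities, $V_x(\mu)=\int|\partial_x\mu|$. Symmetrizing or mollifying $\mu$ does not increase $V_x$, and shrinking it by a factor $c$ multiplies $V_x$ by $c$. Thus smooth densities give the same infimum, and $\mathsf V<\infty$. Also $\mathsf V>0$, since a long enough shift moves $\mathcal K$ off itself.

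Call $\mu$ *$J$-regular* if it is an even $C^1$ density that vanishes outside $\mathcal K$ and satisfies

$$
\int_{\mu>0}\frac{(\partial_x\mu)^2}{\mu}\le J^2\qquad\text{for all }x\in\mathcal X .
$$

For $\mu(z)=\prod_i\cos^2(\pi z_i/2)$ on $[-1,1]^m$, the integral equals $\pi^2\|x\|_2^2$. This density is therefore $\pi$-regular for the $\ell_1$-norm and inputs in the Euclidean unit ball. The general case is proved in Appendix C.

**Lemma 2.3.** *A $14\mathsf V$-regular density always exists.*

Fix a $J$-regular density $\mu$ and a parameter $C>0$. Let $Z\in\mathbb R^{d\times m}$ have independent rows, each equal to $C$ times a sample from $\mu$, and let $\varphi$ be its density. For $x\in\mathcal X$ and $g\in\mathbb R^d$,

$$
\int\|\nabla\varphi(Z)x\|_2\,dZ\le\frac{\sqrt d\,J}{C},\qquad
\int\Big(\sqrt{\varphi(Z+gx^\top)}-\sqrt{\varphi(Z)}\Big)^2dZ\le\frac{J^2\|g\|_2^2}{4C^2}. \tag{3}
$$

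Indeed, the entries of $\nabla\varphi(Z)x/\varphi(Z)$ are independent and centered, with variance at most $J^2/C^2$. Cauchy–Schwarz gives the first bound. For the second, integrate the derivative of $\sqrt{\varphi+\delta}$ along the shift, apply Cauchy–Schwarz, and let $\delta\downarrow0$ using Fatou's lemma.

### 2.3 Perturbed Work Function

Define the work functions by

$$
w_0(W)=C\|W\|,\qquad w_t(W)=\min_U\big\{w_{t-1}(U)+L_t(U)+C\|W-U\|\big\}.
$$

Each $w_t$ is finite and convex, and $w_t\ge C\|\cdot\|$. For a trial label $y$, define

$$
W_t(y,Z)=\arg\min_W\big\{w_{t-1}(W)+L(Wx_t,y)-\langle Z,W\rangle\big\}. \tag{4}
$$

Unrolling the recursion expresses (4) as one convex program in $t$ matrices.

Almost surely, the rows of $Z$ lie in the interior of $C\mathcal K$, so the objective is coercive. The minimizers form the subdifferential of a convex conjugate at $Z$. Convex functions are differentiable almost everywhere, so the minimizer is almost surely unique.

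**Proposition 2.4** (cf. Sellke, 2020). *For all data and comparator sequences,*

$$
\sum_{t=1}^T\mathbb E_Z\,L_t(W_t(y_t,Z))\le F_T+CP_T .
$$

*Proof.* Let $\phi_t(Z)=\min_W\{w_t(W)-\langle Z,W\rangle\}$. Since $\langle Z,A\rangle\le C\|A\|$ for every matrix $A$, we have $\phi_0=0$ and

$$
\phi_t(Z)=\min_U\{w_{t-1}(U)+L_t(U)-\langle Z,U\rangle\}\ge\phi_{t-1}(Z)+L_t(W_t(y_t,Z)).
$$

Also $\phi_T(Z)\le F_T+CP_T-\langle Z,U_T\rangle$. Sum over $t$ and use $\mathbb EZ=0$. ∎

## 3 Diameter-Free Bound via Surrogate Gap

Proposition 2.4 describes a learner that knows $y_t$ in advance. We show that a wrong trial label changes the law of (4) only slightly. We then arrange to pay for this change only when the surrogate gap covers it.

### 3.1 Stability in Total Variation

The next lemma needs neither smoothness nor strong convexity. Adding a convex function can only increase the Jacobian, and this one-sided control suffices.

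**Lemma 3.1.** *Under Assumption 2.1, for all $t$ and $y,y'\in\mathcal Y$,*

$$
d_{\mathrm{TV}}\big(W_t(y,Z),W_t(y',Z)\big)\le 2G\sqrt d\,J/C .
$$

*Proof.* Write $w=w_{t-1}$, $x=x_t$, and $f=L(\cdot,y)$. Put $w^\tau(W)=w(W)+\tau f(Wx)$. By the triangle inequality, it suffices to show that the minimizers of $w^0-\langle Z,\cdot\rangle$ and $w^1-\langle Z,\cdot\rangle$ have laws within distance $G\sqrt dJ/C$.

First suppose that $w$ and $f$ are smooth and $w$ is strongly convex. Then $\nabla w^\tau$ is a diffeomorphism, and the minimizer $(\nabla w^\tau)^{-1}(Z)$ has density

$$
p_\tau(W)=\varphi(\nabla w^\tau(W))\,\det\nabla^2w^\tau(W).
$$

The determinant is non-decreasing in $\tau$, and $\partial_\tau\nabla w^\tau(W)=\nabla f(Wx)x^\top$. Hence

$$
-\partial_\tau p_\tau(W)\le G\,\|\nabla\varphi(\nabla w^\tau(W))x\|_2\,\det\nabla^2w^\tau(W).
$$

Integrate over $\tau\in[0,1]$ and $W$, substituting $Z=\nabla w^\tau(W)$ for each $\tau$. By (3), the distance $\int(p_0-p_1)_+$ is at most $G\sqrt dJ/C$.

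In general, mollify $w$ and $f$ at scale $\delta$ and add $\delta\|W\|_{\mathrm F}^2$ to $w$. This preserves convexity and the Lipschitz constant of $f$. As $\delta\downarrow0$, the convex objectives converge locally uniformly. Their minimizers therefore converge whenever the limiting minimizer is unique, which holds almost surely. Total variation distance is lower semicontinuous under weak convergence, so the bound persists. ∎

### 3.2 Label Guessing

A fixed trial label would incur the error of Lemma 3.1 in every round. We therefore refine the trial label by iteration.

**Algorithm 1.** In round $t$:

1. Observe $x_t$. Choose any $\tilde y_0\in\mathcal Y$ and set $k=\lceil\log_2(t(t+1))\rceil$.
2. For $j=1,\dots,k$, draw a fresh $Z_j\sim\varphi$, and set $\theta_j=W_t(\tilde y_{j-1},Z_j)x_t$ and $\tilde y_j=\sigma(\theta_j)$.
3. Predict $\hat y_t\sim\pi(\theta_k)$, and then observe $y_t$.

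### 3.3 Main Result

**Theorem 3.2.** *Suppose Assumption 2.1 holds. Run Algorithm 1 with a $J$-regular density and $C=2G\sqrt dJ/\varepsilon$, where $0<\varepsilon\le1/2$. For every realized data sequence and every comparator sequence,*

$$
\sum_{t=1}^T\mathbb E_t\,\ell(\hat y_t,y_t)\le F_T+CP_T+(2\varepsilon-\beta)_+T+1 .
$$

*In particular, if $\beta>0$, the choice $\varepsilon=\beta/2$ gives*

$$
\sum_{t=1}^T\mathbb E_t\,\ell(\hat y_t,y_t)\le F_T+\frac{4G\sqrt d\,J}{\beta}P_T+1 . \tag{5}
$$

*One can always take $J=14\mathsf V$.*

*Proof.* Fix round $t$ and let $\theta^\star=W_t(y_t,Z)x_t$. Conditional on $\tilde y_{j-1}=y_t$, the score $\theta_j$ has the law of $\theta^\star$. Conditional on any other trial label, its law is within $\varepsilon$ of that law, by Lemma 3.1. With $e_j=\Pr(\tilde y_j\ne y_t)$, every $g\colon\mathbb R^d\to[0,1]$ thus satisfies

$$
\mathbb E\,g(\theta_j)\le\mathbb E\,g(\theta^\star)+\varepsilon e_{j-1}. \tag{6}
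$$

Let $e^\star=\Pr(\sigma(\theta^\star)\ne y_t)$. Taking $g=\mathbf 1\{\sigma\ne y_t\}$ gives $e_j\le e^\star+\varepsilon e_{j-1}$, and hence $e_{k-1}\le2e^\star+\varepsilon^{k-1}$. Now apply (6) to $g(\theta)=\mathbb E_{\hat y\sim\pi(\theta)}\ell(\hat y,y_t)$ and use Assumption 2.1:

$$
\mathbb E_t\,\ell(\hat y_t,y_t)\le\mathbb E\,L(\theta^\star,y_t)-\beta e^\star+2\varepsilon e^\star+\frac1{t(t+1)} .
$$

Summing over $t$ and applying Proposition 2.4 proves the bound. The last claim is Lemma 2.3. ∎

The cosine-squared density gives (2), with coefficient $4\pi G\sqrt d/\beta$. In that case, (4) is a fused-lasso program and $Z$ is sampled entry by entry. The same algorithm has coefficient $4\pi Gd\sqrt m/\beta$ for Frobenius path length.

If $\beta=0$ and $P_T\le P$, take $\varepsilon=(G\sqrt dJP/T)^{1/2}$. The excess over $F_T$ is then at most $4(G\sqrt dJPT)^{1/2}+1$. When this $\varepsilon$ exceeds $1/2$, the same bound follows from $\ell\le1$.

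## 4 Addressing Curved Losses

We now charge the learner the same kind of loss as the comparator, so that the excess over $F_T$ is an ordinary dynamic regret. Curvature takes the place of the surrogate gap.

### 4.1 Losses and Predictions

Let $\rho\colon\mathcal Y\to\mathbb R^d$ encode the labels. Let $\mathcal C$ be the closed convex hull of $\rho(\mathcal Y)$, and let $\Delta$ be its $\ell_2$-diameter. Define

$$
\Gamma_t(y)=\mathbb E_Z\,L(W_t(y,Z)x_t,y),
$$

which is finite by Proposition 2.4.

**Squared loss.** Let $L(\theta,y)=\frac12\|\theta-\rho(y)\|_2^2$. Here $\rho(\mathcal Y)$ may be any bounded set. Fix a label $y^\circ$, and let $\Pi$ be the Euclidean projection onto $\mathcal C$. The learner predicts

$$
\hat\theta_t=\mathbb E_Z\,\Pi(W_t(y^\circ,Z)x_t)
$$

and pays $\hat L_t=L(\hat\theta_t,y_t)$.

**Logarithmic loss.** Let $L(\theta,y)=\ln\sum_{y'}e^{\langle\theta,\rho(y')\rangle}-\langle\theta,\rho(y)\rangle$. This includes the logistic and conditional random field losses. The learner predicts the distribution $\hat p_t(y)\propto e^{-\Gamma_t(y)}$ and pays $\hat L_t=-\ln\hat p_t(y_t)$.

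Using a fixed trial label follows Azoury and Warmuth (2001). Normalizing over trial labels parallels the predictor of Mourtada and Gaïffas (2022).

### 4.2 Main Result

**Theorem 4.1.** *Let $a=3\Delta^4/4$ for the squared loss and $a=(2+\ln|\mathcal Y|)\Delta^2/4$ for the logarithmic loss. For every $C>0$ and all data and comparator sequences,*

$$
\sum_{t=1}^T\hat L_t\le F_T+CP_T+\frac{aJ^2T}{C^2}.
$$

*If $P_T\le P$, then $C=(aJ^2T/P)^{1/3}$ gives regret at most $2a^{1/3}(JP)^{2/3}T^{1/3}$. One can always take $J=14\mathsf V$.*

*Proof.* By Proposition 2.4, it suffices to prove $\hat L_t\le\Gamma_t(y_t)+aJ^2/C^2$.

For both losses, the label affects the minimizer in (4) only through the term $-\langle\rho(y)x_t^\top,W\rangle$. Hence there is one map $\vartheta$, independent of $y$, such that almost surely

$$
W_t(y,Z)x_t=\vartheta(O),\qquad O=Z+\rho(y)x_t^\top .
$$

Let $p_y$ be the density of $O$. By (3), $\int(\sqrt{p_y}-\sqrt{p_{y'}})^2\le h^2$ for all $y,y'$, where $h=\Delta J/(2C)$.

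*Squared loss.* Put $f=\Pi\circ\vartheta$ and $\bar f_y=\int fp_y$, so that $\hat\theta_t=\bar f_{y^\circ}$. Let $y=y_t$ and $v^2=\int\|f-\bar f_y\|_2^2\,p_y$. Projection does not increase the distance to $\rho(y)$, so

$$
\Gamma_t(y)\ge L(\bar f_y,y)+v^2/2 .
$$

With $e=\sqrt{p_{y^\circ}}-\sqrt{p_y}$, we have $p_{y^\circ}-p_y=2e\sqrt{p_y}+e^2$. Cauchy–Schwarz gives

$$
\|\hat\theta_t-\bar f_y\|_2=\Big\|\int(f-\bar f_y)(2e\sqrt{p_y}+e^2)\Big\|_2\le2vh+\Delta h^2 .
$$

The loss is $\Delta$-Lipschitz on $\mathcal C$. Therefore

$$
\hat L_t-\Gamma_t(y)\le2\Delta vh+\Delta^2h^2-v^2/2\le3\Delta^2h^2=aJ^2/C^2 .
$$

*Logarithmic loss.* Draw $Y\sim\hat p_t$ and then $O\sim p_Y$. The quantity $-\ln\hat p_t(y)-\Gamma_t(y)$ does not depend on $y$. Averaging it over $Y$ gives

$$
\hat L_t-\Gamma_t(y_t)=H(Y)-\mathbb E\,L(\vartheta(O),Y)\le H(Y)-H(Y\mid O)=I(Y;O).
$$

Here $H$ is Shannon entropy, and the inequality holds because $e^{-L(\theta,\cdot)}$ is a probability distribution.

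We use the bound $\mathrm{KL}(p\|p')\le(2+\ln r)\int(\sqrt p-\sqrt{p'})^2$, valid whenever $p\le rp'$ (Yang and Barron, 1998, Lemma 4). Let $\bar p=\sum_y\hat p_t(y)p_y$. Then $p_y\le\bar p/\hat p_t(y)$, and convexity gives $\int(\sqrt{p_y}-\sqrt{\bar p})^2\le h^2$. Hence

$$
I(Y;O)=\sum_y\hat p_t(y)\,\mathrm{KL}(p_y\|\bar p)\le(2+H(Y))h^2\le aJ^2/C^2. \qquad ∎
$$

For Euclidean inputs and $\ell_1$ path length, the regret is thus $O(P^{2/3}T^{1/3})$ in every input dimension.

## 5 Lower Bound

The definition of $\mathsf V$ only says that no density is smooth in all input directions. We must turn this into an obstacle for every learner, including learners that use no perturbation. We do so by finding inputs on which short paths can fit arbitrary scores. Throughout this section, let $\kappa=10^{-6}\mathsf V$.

### 5.1 Key Lemmas

The first lemma finds directions along which a random walk leaves $\mathcal K$ quickly. We use Prékopa's (1973) theorem that integrating out variables preserves log-concavity.

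**Lemma 5.1** (Escape). *Let $a_1,a_2,\dots$ be independent with density $\frac\kappa2e^{-\kappa|a|}$. There are deterministic $\xi_1,\xi_2,\dots\in\mathcal X$ such that, for every $N$,*

$$
\Pr\Big(\sum_{i\le j}a_i\xi_i\in\mathcal K\ \text{ for all }j\le N\Big)\le2^m\,200^{-N}.
$$

*Proof.* We choose $\xi_j$ recursively, together with the functions

$$
f_0=\mathbf 1_{2\mathcal K},\qquad f_j(z)=\mathbf 1_{2\mathcal K}(z)\,\mathbb E\,f_{j-1}(z-a_j\xi_j).
$$

Each $f_j$ is bounded, log-concave, and positive in the interior of $2\mathcal K$. Given $f_{j-1}$, let $\mu=f_{j-1}^2/\int f_{j-1}^2$. This is a density on $2\mathcal K$, so $\sup_xV_x(\mu)\ge\mathsf V/2$. Choose $\xi_j$ with $V_{\xi_j}(\mu)>v$, where $v=\mathsf V/4$.

Write $\mu_s=\mu(\cdot+s\xi_j)$ and consider the overlap

$$
\omega(s)=\int\min\{\mu,\mu_s\}=1-\frac12\int|\mu_s-\mu| .
$$

It is even and log-concave, with $\omega(0)=1$. Some $r>0$ satisfies $\int|\mu_r-\mu|\ge vr$. By the triangle inequality, the same holds with $r/k$ in place of $r$, for every integer $k\ge1$. Thus $\omega(s)\le e^{-v|s|/2}$ holds for arbitrarily small $s>0$, and log-concavity extends it to all $s$.

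Since $\int\max\{\mu,\mu_s\}\le2$, Cauchy–Schwarz gives $\int\sqrt{\mu\mu_s}\le\sqrt2e^{-v|s|/4}$. For an independent copy $a_j'$ of $a_j$, the density of $a_j-a_j'$ is at most $\kappa/2$. Hence

$$
\frac{\int f_j^2}{\int f_{j-1}^2}\le\mathbb E\int\sqrt{\mu\,\mu_{a_j-a_j'}}\le\frac\kappa2\cdot\frac{8\sqrt2}{v}=\frac{16\sqrt2\,\kappa}{\mathsf V}<200^{-2}.
$$

By Cauchy–Schwarz again, $\int f_N\le\operatorname{vol}(2\mathcal K)\,200^{-N}$. Unrolling the recursion shows that

$$
\int f_N=\int_{2\mathcal K}\Pr\Big(z+\sum_{i\le j}a_i\xi_i\in2\mathcal K\ \text{ for all }j\le N\Big)dz .
$$

For $z\in\mathcal K$, the integrand is at least the probability in the statement. Dividing by $\operatorname{vol}(\mathcal K)$ finishes the proof. ∎

The second lemma bounds the volume of a set whose coordinate projections contain no large cubes. It is in the spirit of Rudelson and Vershynin (2006), and Appendix D gives a direct proof. Write $B_S$ for the projection of $B$ onto the coordinates in $S$.

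**Lemma 5.2** (Volume). *Let $B\subset\mathbb R^N$ be nonempty, compact, and convex, and let $A>0$. Suppose that, for every nonempty $S$, the set $B_S$ contains no translate of $[0,A/|S|]^S$. Then*

$$
\operatorname{vol}\big(B+[0,A/N]^N\big)\le(32A/N)^N .
$$

We also use the inequality of Bourgain and Milman (1987), with the constant of Kuperberg (2008). Every origin-symmetric convex body $Q\subset\mathbb R^N$ and its polar $Q^\circ$ satisfy

$$
\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge\pi^N/N!. \tag{7}
$$

### 5.2 Interpolation by Short Paths

**Theorem 5.3.** *There are $1\le n\le2m$ and $x_1,\dots,x_n\in\mathcal X$ with the following property. For every $s\in[-1,1]^n$, some $u_1,\dots,u_n\in\mathbb R^m$ satisfy*

$$
\langle u_t,x_t\rangle=s_t\ \ \text{for all }t,\qquad\sum_{t=1}^n\|u_t-u_{t-1}\|\le\frac n\kappa,\qquad u_0=0 .
$$

*Proof.* Suppose not. Let $N=2m$, and reverse the sequence of Lemma 5.1 by setting $x_t=\xi_{N+1-t}$. The set

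$$
B=\Big\{(\langle u_t,x_t\rangle)_{t\le N}:\ \sum_{t=1}^N\|u_t-u_{t-1}\|\le1,\ u_0=0\Big\}
$$

is compact, convex, and symmetric.

If some $B_S$ contained a translate of $[0,2\kappa/|S|]^S$, then symmetry and convexity would give $\frac\kappa{|S|}[-1,1]^S\subseteq B_S$. Deleting rounds does not increase path length, so the subsequence indexed by $S$ would satisfy the theorem. Lemma 5.2 therefore applies with $A=2\kappa$.

For $Q=B+\frac\kappa N[-1,1]^N$, we obtain $\operatorname{vol}(Q)\le(64\kappa/N)^N$. By (7) and $N!\le N^N$,

$$
\operatorname{vol}(Q^\circ)\ge\Big(\frac{\pi}{64\kappa}\Big)^N .
$$

Summation by parts gives $\sum_ta_t\langle u_t,x_t\rangle=\sum_t\langle u_t-u_{t-1},\sum_{i\ge t}a_ix_i\rangle$. Hence

$$
Q^\circ=\Big\{a\in\mathbb R^N:\ \max_t\Big\|\sum_{i\ge t}a_ix_i\Big\|_*+\frac\kappa N\|a\|_1\le1\Big\}.
$$

After reversing coordinates, every point of $Q^\circ$ lies in the event of Lemma 5.1. On $Q^\circ$, the joint density of the steps is at least $(\kappa/(2e))^N$. That event therefore has probability at least

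$$
\Big(\frac{\pi}{128e}\Big)^N\ge111^{-2m}>2^m\,200^{-2m},
$$

which contradicts Lemma 5.1. ∎

### 5.3 Main Result

We say that a learner *has coefficient $C$* if its expected target loss is at most $F_T+CP_T+o(T)$, uniformly over data and comparator sequences. For binary classification with the 0-1 loss and $d=1$, we use the scaled hinge loss

$$
L^\beta(\theta,y)=\big(\tfrac12+\beta\big)(1-y\theta)_+,\qquad y\in\{\pm1\},\quad0\le\beta\le\tfrac12 .
$$

It satisfies Assumption 2.1 with gap $\beta$ and $G=1$ (Appendix A).

**Theorem 5.4.** *The following hold for every input set, every norm, and every randomized learner, even one that knows $T$ and all inputs in advance.*

*(i) Suppose that some label distribution and scores $\theta_y\in[-R,R]^d$, with $R>0$, satisfy*
$$
b=\min_{\hat y}\mathbb E_y\ell(\hat y,y)-\mathbb E_yL(\theta_y,y)>0 .
$$
*Then any coefficient $C$ is at least $b\kappa/(2dR)$.*

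*(ii) For $L^\beta$ with $\beta>0$, any coefficient $C$ is at least $\kappa/(102\beta)$.*

*(iii) For $L^0$ and $4m\le\kappa P\le T$, some instance has $P_T\le P$ and expected target loss at least $F_T+\sqrt{\kappa PT}/8$.*

*(iv) For either loss of Section 4 with $\rho(y)=y\in\{\pm1\}$, and $4m\le\kappa P\le T$, some instance has $P_T\le P$ and expected regret at least $(\kappa P)^{2/3}T^{1/3}/16$.*

The proof, given in Appendix E, repeats the inputs of Theorem 5.3 with independent random labels. The condition in (i) holds whenever no prediction is lossless for all labels and $\inf_\theta L(\theta,y)=0$ for each $y$. We call a problem *nondegenerate* if it satisfies this condition and Assumption 2.1 with $\beta>0$.

For a nondegenerate problem, the optimal coefficient $C^\star$ satisfies

$$
\frac{10^{-6}\,b}{2dR}\,\mathsf V\ \le\ C^\star\ \le\ \frac{56\,G\sqrt d}{\beta}\,\mathsf V . \tag{8}
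$$

The upper bound allows adaptive environments, whereas the lower bound uses periodic inputs and independent labels. Adaptivity therefore changes the price of drift only by a factor that depends on the losses.

The characterization extends to infinite dimension. Let the comparator rows lie in any normed space $E$, and let $\mathcal X\subset E^*$ be bounded and contain a nonzero element. Define $\mathsf V$ as the supremum of its values over finite-dimensional subspaces of $E$, with the inputs restricted to each subspace.

**Corollary 5.5.** *For every nondegenerate problem, (8) holds in every normed space. In particular, the price of drift is finite if and only if $\mathsf V<\infty$.*

*Proof.* The lower bound follows by restricting comparators to subspaces. For the upper bound, view a learner as a map from past data and the current input to a distribution on $\hat{\mathcal Y}$. These maps form a compact space under pointwise convergence. Each finite data and comparator sequence imposes the closed constraint (5), with $J=14\mathsf V$. Finitely many constraints involve only a finite-dimensional subspace of $E$, so Theorem 3.2 satisfies them together. By compactness, one learner satisfies all of them. ∎

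Finally, we can identify when the coefficient in (1) is optimal. Consider binary classification with the smooth hinge loss, inputs in the Euclidean unit ball, and comparators in the Frobenius ball of radius $D\ge1$. The optimal Frobenius coefficient is

$$
\Theta(\min\{D,\sqrt m\}).
$$

The upper bounds are (1) and (5). For the lower bound, cycle through $k=\min\{m,\lfloor D^2\rfloor\}$ orthonormal inputs with random labels. Each cycle causes $k/2$ expected mistakes. A comparator of norm at most $\sqrt k$ fits the cycle with zero loss, so the movement per cycle is at most $2\sqrt k$.

## 6 Conclusion

We have shown that directional variation on the dual unit ball determines the cost of tracking linear estimators. The same constant governs target losses with and without a surrogate gap, as well as the squared and logarithmic losses. A perturbed work function attains these rates, and interpolation by short paths shows that they cannot be improved in any geometry.

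Several limitations remain. The convex programs grow with $t$, and our analysis assumes exact solutions and, in Section 4, exact expectations. For a general norm, Lemma 2.3 does not provide an efficient sampler. We have not determined the optimal dependence on the score dimension $d$. It would also be useful to attain (2) with a per-round cost independent of $t$.

## A Examples of Surrogate Losses

Target losses are normalized to $[0,1]$. Suppose a decoder satisfies the multiplicative gap condition $\mathbb E_{\pi(\theta)}\ell\le(1-\alpha)L$ of Sakaue, Bao, and Cao (2025, Assumption 3.2). If $L(\theta,y)\ge c$ whenever $\sigma(\theta)\ne y$, then our gap condition holds with $\beta=\min\{1,\alpha c\}$.

**Smooth hinge loss.** Here $\alpha=1/|\mathcal Y|$ and $G=2\sqrt2$. Let $\sigma$ select a highest score. A wrong guess implies a nonpositive margin, so $c=1$.

**Fenchel–Young losses** (Blondel et al., 2020). Let $L(\theta,y)=\Omega^*(\theta)+\Omega(\rho(y))-\langle\theta,\rho(y)\rangle$, where $\Omega$ is closed and $\lambda$-strongly convex in the $\ell_2$-norm, with domain $\mathcal C$. The gradient is $\nabla\Omega^*(\theta)-\rho(y)$, so $G=\Delta$. Strong convexity gives

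$$
L(\theta,y)\ge\frac\lambda2\|\nabla\Omega^*(\theta)-\rho(y)\|_2^2 .
$$

Let $\nu>0$ be the smallest distance between two label encodings, and let $\sigma$ select an encoding nearest to $\nabla\Omega^*(\theta)$. Every other encoding is at distance at least $\nu/2$ from this point, so $c=\lambda\nu^2/8$.

**Convolutional Fenchel–Young losses** (Cao et al., 2025). These replace $\Omega$ by $\Omega_\tau=\Omega+\tau$, where $\tau$ is a shifted negative Bayes risk of the target loss. When each label has a zero-loss prediction, Lemmas 4.3 and 4.4 of Sakaue, Bao, and Cao (2025) provide a decoder with

$$
L(\theta,y)-\mathbb E_{\hat y\sim\pi(\theta)}\ell(\hat y,y)\ge\frac\lambda2\|\nabla\Omega_\tau^*(\theta)-\rho(y)\|_2^2 .
$$

Labels with equal encodings have equal losses and may be merged. Choosing an encoding nearest to $\nabla\Omega_\tau^*(\theta)$ gives $\beta=\min\{1,\lambda\nu^2/8\}$, and again $G=\Delta$. This includes ranking with the NDCG loss.

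**Scaled hinge loss.** Let $\bar\theta$ be $\theta$ clipped to $[-1,1]$, and predict $+1$ with probability $(1+\bar\theta)/2$. The error probability is at most $\frac12(1-y\theta)_+$. Taking $\sigma$ to be the sign, with ties broken arbitrarily, gives gap $\beta$ for $L^\beta$.

## B Values of the Directional Variation

**Proposition B.1.** *For the $\ell_p$-norm and inputs in the $\ell_q$ unit ball, with $1\le p,q\le\infty$,*

$$
\frac1{2\sqrt2}\le\frac{\mathsf V}{m^{1-1/p+(1/2-1/q)_+}}\le\pi .
$$

*Proof.* The dual ball contains $m^{1/p-1}[-1,1]^m$. By Cauchy–Schwarz, the cosine-squared density on this cube has $V_x\le\pi m^{1-1/p}\|x\|_2$. Since $\|x\|_2\le m^{(1/2-1/q)_+}$, the upper bound follows.

Conversely, let $\mu$ be a smooth density on $\mathcal K$, and put $v_i=\int|\partial_i\mu|$. The $i$th marginal density is at most $v_i/2$, so $\mathbb E|z_i|\ge1/(2v_i)$. Since $\|z\|_1\le m^{1/p}$ on $\mathcal K$, we have $\sum_i1/v_i\le2m^{1/p}$. Thus $\sum_iv_i\ge m^{2-1/p}/2$, and coordinate inputs settle the case $q\le2$.

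For $q>2$, draw $x$ uniformly from $m^{-1/q}\{\pm1\}^m$. Khinchin's inequality (Szarek, 1976) gives

$$
\mathbb E\,V_x(\mu)\ge\frac{m^{-1/q}}{\sqrt2}\int\|\nabla\mu\|_2\ge\frac{m^{-1/q}}{\sqrt{2m}}\sum_iv_i . \qquad ∎
$$

## C Proof of Lemma 2.3

Bobkov et al. (2014) showed that convolving three densities of bounded variation yields finite Fisher information. We prove the directional version that we need.

Let $v=1.1\mathsf V$. Symmetrizing and mollifying a near-optimal density gives an even smooth density $\mu_0$, supported in $1.1\mathcal K$, with $\int|\partial_x\mu_0|\le v$ for all $x\in\mathcal X$. Put $f=\mu_0*\mu_0*\mu_0$. Placing each derivative on a different factor gives $\int|\partial_x^jf|\le v^j$ for $j\le3$.

Fix $x\in\mathcal X$ and $z$ with $f(z)>0$. Let $g(s)=f(z+sx)$ and

$$
M=2v^2g(0)+|g''(0)|+\int_{-1/v}^{1/v}|g'''(s)|\,ds .
$$

On $[-1/v,1/v]$, we have $g\ge0$ and $|g''|\le M$. Taylor's theorem therefore gives $|g'(0)|\le g(0)/s+Ms/2$ for $0<s\le1/v$. The choice $s=\sqrt{2g(0)/M}$ lies in this range and yields $g'(0)^2/g(0)\le2M$. Integrating over $z$,

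$$
\int_{f>0}\frac{(\partial_xf)^2}{f}\le2(2v^2+v^2+2v^2)=10v^2 .
$$

The density $\mu(z)=4^mf(4z)$ is even, smooth, and supported in $\mathcal K$. For this density, the integral is at most $160v^2\le(14\mathsf V)^2$. ∎

## D Proof of Lemma 5.2

We give a point volume one in dimension zero, and read factors with exponent zero as one.

Let $H$ be compact and convex, and let $H'$ be its projection along the $i$th coordinate. Every line in direction $e_i$ meets $H$ in a possibly empty segment. Hence, for $\gamma>0$,

$$
\operatorname{vol}(H)\le\operatorname{vol}\big(H\cap(H-\gamma e_i)\big)+\gamma\operatorname{vol}(H'), \tag{9}
$$

$$
\operatorname{vol}\big(H+[0,\gamma]e_i\big)=\operatorname{vol}(H)+\gamma\operatorname{vol}(H'). \tag{10}
$$

We first prove $\operatorname{vol}(B)\le(16A/N)^N$ by induction on $N$. The hypothesis of the lemma passes to coordinate projections. Apply (9) to each coordinate in turn, with $\gamma=2A/N$. This produces one term for each set $S$ of coordinates at which the intersection was taken. That term equals $\gamma^{N-|S|}\operatorname{vol}(H^S)$ for a set $H^S\subset\mathbb R^S$ satisfying

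$$
H^S+[0,\gamma]^S\subseteq B_S .
$$

If $|S|\ge N/2$, then $\gamma\ge A/|S|$, so $H^S$ is empty. The induction hypothesis bounds the other terms:

$$
\operatorname{vol}(B)\le\gamma^N\sum_{|S|<N/2}\Big(\frac{8N}{|S|}\Big)^{|S|}\le\gamma^N2^N16^{N/2}=\Big(\frac{16A}N\Big)^N .
$$

Here we used that $(8N/j)^j$ increases for $0<j\le N$. When $N=1$, only $S=\emptyset$ contributes, which starts the induction.

Now iterate (10) with $\gamma=A/N$, and apply the bound just proved to every $B_S$:

$$
\operatorname{vol}\big(B+[0,\gamma]^N\big)=\sum_S\gamma^{N-|S|}\operatorname{vol}(B_S)\le\gamma^N\sum_S\Big(\frac{16N}{|S|}\Big)^{|S|}\le\Big(\frac{32A}N\Big)^N. \qquad ∎
$$

## E Proof of Theorem 5.4

Take $x_1,\dots,x_n$ from Theorem 5.3, and let $N$ be a positive multiple of $n$. Divide time into $N$ nonempty stages. Each stage repeats one input, and the stages cycle through $x_1,\dots,x_n$.

Any stage scores in $[-\delta,\delta]^N$ can be realized by a path of length at most

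$$
2N\delta/\kappa . \tag{11}
$$

To see this, scale the path of Theorem 5.3 within each cycle. Returning to the origin between cycles at most doubles its length.

Labels will be independent and identically distributed, and the comparator may depend on all of them. A lower bound averaged over the labels gives a fixed bad sequence for each learner.

**(i)** Use one round per stage, and draw labels from the given distribution. Apply (11) to each row to obtain $U_tx_t=\theta_{y_t}$ with $P_T\le2dRT/\kappa$. The expected excess over $F_T$ is at least $bT$. Letting $T\to\infty$ gives $C\ge b\kappa/(2dR)$.

In the remaining parts, labels are uniform signs, and the comparator follows the majority in each stage, as in Ben-David et al. (2009). If $\Sigma$ is the sum of the labels in a stage of length $r$, Khinchin's inequality gives $\mathbb E|\Sigma|\ge\sqrt{r/2}$.

**(ii)** The learner makes $r/2$ expected mistakes in a stage. The majority score in $\{\pm1\}$ has surrogate loss $(\frac12+\beta)(r-|\Sigma|)$. The expected excess per stage is therefore at least

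$$
\sqrt{r/8}-\beta r . \tag{12}
$$

If $\beta\le1/6$, take $r=\lfloor1/(36\beta^2)\rfloor\ge1/(72\beta^2)$. Then (12) is at least $\sqrt r/6\ge1/(51\beta)$. If $\beta>1/6$, take $r=1$, for which the excess is exactly $1/2\ge1/(51\beta)$. Comparing with (11) at $\delta=1$ and letting $N\to\infty$ gives $C\ge\kappa/(102\beta)$.

**(iii)** Let $N$ be the largest multiple of $n$ not exceeding $\kappa P/2$. Since $n\le2m\le\kappa P/2$, we have $\kappa P/4\le N\le T$. By (11), $P_T\le P$. Split the $T$ rounds into stages of length at least $\lfloor T/N\rfloor\ge T/(2N)$. By (12) with $\beta=0$, the expected excess is at least

$$
\sqrt{NT}/4\ge\sqrt{\kappa PT}/8 .
$$

**(iv)** Let $N^\star=(\kappa P)^{2/3}T^{1/3}$, so that $n\le N^\star\le T$. Let $N\ge N^\star/2$ be the largest multiple of $n$ not exceeding $N^\star$, and split the rounds as in (iii). Use the majority sign multiplied by $\delta=\frac12\sqrt{N/T}$. By (11),

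$$
P_T\le\frac{N^{3/2}}{\kappa\sqrt T}\le P .
$$

For both losses, $L(0,y)$ is independent of $y$, and it is a lower bound on the learner's expected loss in each round. Both also satisfy $L(\theta,y)\le L(0,y)-y\theta+\theta^2/2$. The expected regret is therefore at least

$$
N\delta\sqrt{\frac{T}{4N}}-\frac{T\delta^2}2=\frac N8\ge\frac{N^\star}{16}. \qquad ∎
$$
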